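\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\BN}{\mathrm{BN}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Sample Amplification for Bayes Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample amplifier turns $m$ independent samples from an unknown distribution into a list that is statistically close to $m+k$ independent samples. We determine how large $k$ can be for Bayes nets over $\{0,1\}^n$ on a known graph of in-degree $d$. For $2\le d\le n^{1/4}$ and $D=2^dn$, the answer for the worst graph is $\Theta(m/\sqrt D)\cdot e^{-\Theta(D/m)}$. In particular, the first extra sample requires $\Theta(D/\log D)$ samples, although $\Theta(\sqrt n)$ is the right number when $d=1$. The amplifier rests on a near-proper learner that reaches reverse $\chi^2$ divergence $\eps$ from an optimal $O(D/\eps)$ samples, with no lower bound on any probability.
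\end{abstract}

\section{Introduction}

A \emph{Bayes net} \cite{Pea88} describes a distribution on $\{0,1\}^n$ through a directed acyclic graph (DAG) $G$: each bit is tossed with a bias that depends only on the values of its parents. If no node has more than $d$ parents, the description consists of at most $D=2^dn$ biases, and $\tilde\Theta(D)$ samples are needed to learn the distribution to constant total variation (TV) distance \cite{CDKS17}. A common reason to fit such a model is to generate more data. It is natural to ask whether generating more data is as expensive as learning.

Axelrod, Garg, Sharan and Valiant \cite{AGSV20} formalized this question as \emph{sample amplification}. An amplifier receives $m$ i.i.d.\ samples from an unknown member $P$ of a class. It outputs $m+k$ points whose joint law must be within TV distance $1/10$ of $P^{\otimes(m+k)}$. For discrete distributions and for Gaussian means they found a square-root law: with $D$ parameters the largest possible $k$ is $\Theta(m/\sqrt D)$, so amplification begins at $m\approx\sqrt D$, long before learning does. They left open the problem of finding tight bounds for other natural classes. The law was later extended to general Gaussians and to a range of product models \cite{AGHSV24}.

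For Bayes nets, earlier results leave a polynomial gap. Already for constant $d$, they place the largest $k$ only between $\tilde\Omega(m/n)$, by learning and then sampling, and $O(m/\sqrt n)$, from product distributions. We close this gap for every $m$.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]
Let $2\le d\le n^{1/4}$ and $D=2^dn$. In the worst case over known graphs of in-degree $d$, the number of extra samples that can be produced from $m$ samples of a Bayes net is, after rounding down,
\[
\Theta\!\left(\frac{m}{\sqrt D}\right)\cdot e^{-\Theta(D/m)} .
\]
Producing a single extra sample has sample complexity $\Theta(D/\log D)$.
\end{theorem}

Thus the square-root law is correct for $m\ge D$ and collapses just below. Within a constant factor of $m=D/\log D$, the number of extra samples rises from zero to $D^{0.49}$. The algorithm works for every DAG, and only the impossibility result restricts $d$. We prove three further results.

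(1) \emph{Learning in reverse $\chi^2$} (Theorem~\ref{thm:learn}). A simple estimator $Q$ satisfies $\E\log(1+\chi^2(Q\|P))\le 20D/m$ for every Bayes net $P$ on $G$ and every $m$. So $O(D/\eps)$ samples give $\chi^2(Q\|P)\le\eps$, which is optimal. In the opposite direction, $\chi^2(P\|Q)$, Arora, Bhattacharyya, Canonne and Yang \cite{ABCY23} showed that $\Omega(2^{n/2}/\eps)$ samples are needed even for $d=1$.

(2) \emph{In-degree one} (Theorem~\ref{thm:forest}). On a known forest, $\Theta(m/\sqrt n)$ extra samples can be produced for all $m$. The cost of the first extra sample therefore jumps from $\Theta(\sqrt n)$ at $d=1$ to $\Theta(n/\log n)$ at $d=2$.

(3) \emph{Unknown graphs} (Theorem~\ref{thm:unknown}). If the graph is not given, then for constant $d\ge2$ and $m\ge n$ the answer is $m/n$ up to a factor $O(\log n)$. Knowing the graph saves at most a logarithmic factor in learning, but it is worth a factor $\sqrt n$ in amplification.

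\section{Related work}

The information contained in additional observations was studied by Le Cam \cite{LC74} and by Mammen \cite{Mam86}, who obtained errors of order $k/m$ under dimension conditions. The sharp dependence on the dimension is the subject of \cite{AGSV20,AGHSV24}. The second paper gives two general methods. One uses sufficient statistics. It covers continuous exponential families once $m$ is large enough in terms of the dimension, and product families at finite $m$. The other learns $P$ in reverse $\chi^2$ divergence and shuffles synthetic samples among real ones, coordinate by coordinate in the case of products. We use this second method. To our knowledge, no learner with the required guarantee was available for Bayes nets. Feldman, Kale, Majid and Talwar \cite{FKMT26} recently applied amplification to estimating the probability of data-dependent events.

Amplification is known to be as hard as learning for low-rank Gaussians \cite{AGHSV24} and for examples labeled by a parity \cite{BCM26}. Neither result concerns bounded in-degree. Risteski and Vuong \cite{RV26} give computational obstructions for Ising models, whereas ours are information-theoretic. A threshold of the form $D/\log D$ appears in \cite{AGSV20} for Gaussian means, but only for amplifiers that must keep their input samples, and it disappears without that restriction. Our lower bound holds for all amplifiers.

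Learning Bayes nets in TV distance or KL divergence is well understood \cite{Das97,CDKS17,BGPV21}. The work closest to ours in technique is \cite{ABCY23}. To test in-degree, its authors circumvent their exponential lower bound by \emph{near-proper} learning. They discard every point that passes through a rare configuration of a node and its parents, and they control the $\chi^2$ divergence on what remains by a recursion over the nodes. This takes $\tilde O(2^dn^2/\eps)$ samples. Our learner is built on that idea.

\section{Overview}

A sample from $Q$ hidden among $m$ samples from $P$ contributes only about $\chi^2(Q\|P)/m$ to the $\chi^2$ divergence. In this direction it is cheap for $Q$ to miss part of $P$, and ruinous for $Q$ to put mass where $P$ has none. Discarding poorly observed configurations, as in \cite{ABCY23}, is therefore the right kind of operation. However, we need a sample complexity linear in $D$. We also need a guarantee for $m\ll D$, when a typical point passes through many configurations that were never observed and almost all of the mass must be discarded.

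We discard softly. While sampling from the empirical Bayes net, we abort with probability $1/(N+1)$ at each parent configuration that was seen $N$ times. This offsets the growth of the second moment at every node, so the recursion loses nothing. It remains to show that the probability $Z$ of not aborting is $e^{-O(D/m)}$, which no union bound can give when $m<D$. We use a compression argument. If $Z$ were smaller, the normalized hypothesis would give the training data a likelihood far above the true one. But a randomized version of the hypothesis carries only $O(D)$ nats of information about the data.

For the lower bound, nodes of in-degree two can compute several hash values of a random seed and look them up in hidden tables. The seeds are numerous enough that repeating one is noticed. They are also few enough that almost every unseen seed needs an unseen table entry. So the amplifier can neither copy samples nor invent them. Forests escape this obstruction because they can be cut into pieces that are small enough to learn and can be shuffled separately.

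\medskip
\noindent\textbf{Preliminaries.} We write $\log$ for the natural logarithm, $\lg$ for the binary one, and $A\lesssim B$ for $A=O(B)$ with an absolute constant. Let
\[
\chi^2(Q\|P)=\sum_x\frac{Q(x)^2}{P(x)}-1,\qquad H^2(Q,P)=\sum_x\Big(\sqrt{Q(x)}-\sqrt{P(x)}\Big)^2,
\]
with $0/0=0$. We use the standard inequalities $4\TV^2\le\chi^2$, $2\TV^2\le\KL$ and $H^2\le\KL\le\log(1+\chi^2)$. A binomial variable $N$ of mean $\mu$ satisfies $\E\frac1{N+1}\le\min(1,1/\mu)$. We use the Efron--Stein inequality \cite[Theorem~3.1]{BLM13} in the following form: if $f$ is a function of independent variables and $f_j$ does not depend on the $j$th one, then $\Var f\le\sum_j\E(f-f_j)^2$.

For a class $\mathcal P$ of distributions, define
\[
\err(\mathcal P,m,k)=\inf_{\mathcal A}\sup_{P\in\mathcal P}\TV\big(\mathcal A(P^{\otimes m}),P^{\otimes(m+k)}\big),
\]
where $\mathcal A$ ranges over randomized maps. Let $k^*(\mathcal P,m)$ be the largest $k\ge0$ with $\err(\mathcal P,m,k)\le1/10$. The error is nondecreasing in $k$ (drop outputs) and nonincreasing in $m$ (pass spare inputs through). By repetition, $\err(\mathcal P,m,k)\le k\cdot\err(\mathcal P,m,1)$.

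Let $G$ be a DAG on $[n]$, numbered in topological order, with parent sets $\Pi_i$. A \emph{configuration} is a pair $\kappa=(i,\pi)$ with $\pi\in\{0,1\}^{\Pi_i}$, and there are $D(G)=\sum_i2^{|\Pi_i|}$ of them. Put $\kappa_i(x)=(i,x_{\Pi_i})$. The class $\BN(G)$ consists of the distributions $P(x)=\prod_i\theta_{\kappa_i(x),x_i}$, where $\theta_{\kappa,0},\theta_{\kappa,1}\ge0$ sum to one. Let $\BN_{n,d}$ be the union of $\BN(G)$ over all DAGs on $n$ labeled nodes, in any order, of in-degree at most $d$.

\section{Learning in reverse $\chi^2$}\label{sec:learn}

\subsection{A near-proper learner with soft deletion}

Fix $G$, write $D=D(G)$, and let $X=(X^1,\dots,X^m)$ be i.i.d.\ samples from $P\in\BN(G)$. For $\kappa=(i,\pi)$, let $N_{\kappa,b}$ be the number of samples with $x_{\Pi_i}=\pi$ and $x_i=b$, and let $N_\kappa=N_{\kappa,0}+N_{\kappa,1}$. Define
\begin{equation}\label{eq:estimator}
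L(x)=\prod_{i=1}^n\frac{N_{\kappa_i(x),x_i}}{N_{\kappa_i(x)}+1},\qquad Z=\sum_xL(x),\qquad Q=\frac LZ .
\end{equation}
To sample from $Q$, visit the nodes in order. At configuration $\kappa$, write $b$ with probability $N_{\kappa,b}/(N_\kappa+1)$, and with the remaining probability start again from the first node. Each attempt succeeds with probability $Z$, which is positive because $L(X^1)>0$. Almost surely $L$ vanishes wherever $P$ does. The leftover probability $1/(N_\kappa+1)$ is the ``escape'' probability of Cleary and Witten \cite{CW84}.

\begin{theorem}\label{thm:learn}
For every DAG $G$, every $P\in\BN(G)$ and every $m\ge1$,
\[
\E\log\big(1+\chi^2(Q\|P)\big)\le\frac{20D}{m}.
\]
\end{theorem}

By Markov's inequality, for $\eps\le1$, $O(D/\eps)$ samples give $\chi^2(Q\|P)\le\eps$ with probability $9/10$. Since $4\TV^2\le\chi^2$, this matches the lower bound for TV learning in \cite{CDKS17}. The theorem follows from two lemmas. We state the first for a subset of the nodes, as needed in Section~\ref{sec:forest}.

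\begin{lemma}\label{lem:second}
Let $B\subseteq[n]$, and fix the coordinates of $x$ outside $B$. Let $L_B(x)$ and $P_B(x)$ be the products of the factors of $L(x)$ and $P(x)$ indexed by $i\in B$. Then $\E\sum_{x_B}L_B(x)^2/P_B(x)\le1$.
\end{lemma}

\begin{lemma}\label{lem:mass}
$\E\log(1/Z)\le10D/m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We have $1+\chi^2(Q\|P)=Z^{-2}\sum_xL(x)^2/P(x)$. By Jensen's inequality and Lemma~\ref{lem:second} with $B=[n]$, the logarithm of the sum has expectation at most $0$. Lemma~\ref{lem:mass} bounds the other factor.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:second}}

We use induction on $|B|$, the empty case being trivial. Let $i=\max B$ and $B'=B\setminus\{i\}$. Condition on the first $i-1$ coordinates of all the samples. This fixes $L_{B'}$, and it fixes $N=N_\kappa$ for each $\kappa=(i,\pi)$, while $N_{\kappa,b}\sim\Bin(N,\theta_{\kappa,b})$. Under this conditioning,
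\[
\sum_{b:\,\theta_{\kappa,b}>0}\frac{\E N_{\kappa,b}^2}{(N+1)^2\,\theta_{\kappa,b}}
=\sum_{b:\,\theta_{\kappa,b}>0}\frac{N^2\theta_{\kappa,b}+N(1-\theta_{\kappa,b})}{(N+1)^2}
\le\frac{N^2+N}{(N+1)^2}\le1 .
\]
The factors indexed by $B'$ do not involve $x_i$. Summing over $x_i$ first, the conditional expectation of $\sum_{x_B}L_B^2/P_B$ is therefore at most $\sum_{x_{B'}}L_{B'}^2/P_{B'}$. \qed

\subsection{Proof of Lemma~\ref{lem:mass}}

We randomize the estimator with Dirichlet weights, as in the Bayesian bootstrap \cite{Rub81}, and compare its fit to the data with the information it carries. Comparisons of this kind are standard in the analysis of posterior distributions; see \cite{Zha06}.

Given $X$, draw independent variables $\Gamma_{\kappa,b}\sim\mathrm{Gamma}(N_{\kappa,b},1)$ and $E_\kappa\sim\mathrm{Exp}(1)$, where $\mathrm{Gamma}(0,1)$ is the point mass at $0$. Put
\[
W_{\kappa,b}=\frac{\Gamma_{\kappa,b}}{\Gamma_{\kappa,0}+\Gamma_{\kappa,1}+E_\kappa},\qquad
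L_W(x)=\prod_iW_{\kappa_i(x),x_i},\qquad Z_W=\sum_xL_W(x).
\]
If $N_{\kappa,b}=0$ then $W_{\kappa,b}=0$. Otherwise $W_{\kappa,b}\sim\mathrm{Beta}(N_{\kappa,b},N_\kappa+1-N_{\kappa,b})$, so
\begin{equation}\label{eq:beta}
\E[W_{\kappa,b}\mid X]=\frac{N_{\kappa,b}}{N_\kappa+1},\qquad
\E[\log W_{\kappa,b}\mid X]=-\sum_{j=N_{\kappa,b}}^{N_\kappa}\frac1j\ \ge\ \log\frac{N_{\kappa,b}}{N_\kappa}-\frac1{N_{\kappa,b}} .
\end{equation}
The factors of $L_W(x)$ belong to distinct configurations and are independent given $X$. Hence $\E[Z_W\mid X]=Z$, and by Jensen's inequality it suffices to prove $\E\log(1/Z_W)\le10D/m$. This expectation is finite because $L_W(X^1)\le Z_W\le1$.

\medskip
\noindent\emph{The fit to the data.} Sum over the at most $2D$ pairs $(\kappa,b)$ with $N_{\kappa,b}\ge1$. By \eqref{eq:beta}, and because empirical frequencies maximize the likelihood,
\begin{equation}\label{eq:fit}
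\E\Big[\sum_{j=1}^m\log L_W(X^j)\ \Big|\ X\Big]
\ge\sum_{\kappa,b}N_{\kappa,b}\log\frac{N_{\kappa,b}}{N_\kappa}-2D
\ge\sum_{j=1}^m\log P(X^j)-2D .
\end{equation}
For any conditional distribution $q$ we have $\E\log\frac{q(X\mid W)}{P^{\otimes m}(X)}\le I(X;W)$, since the difference between the two sides is an expected KL divergence. Take $q(\cdot\mid W)=(L_W/Z_W)^{\otimes m}$. With \eqref{eq:fit}, this gives
\begin{equation}\label{eq:compress}
m\,\E\log(1/Z_W)\le I(X;W)+2D .
\end{equation}

\noindent\emph{The information.} The $E_\kappa$ are independent of $(X,\Gamma)$, and the $\Gamma_{\kappa,b}$ are independent given $X$. So for any fixed probability measures $\rho_{\kappa,b}$,
\[
I(X;W)\le I(X;\Gamma)\le\sum_{\kappa,b}\E\,\KL\big(\mathrm{Gamma}(N_{\kappa,b},1)\,\|\,\rho_{\kappa,b}\big).
\]
Fix $(\kappa,b)$ and drop the subscripts. The count $N$ is binomial. Let $\mu=\E N$ and $\sigma=\sqrt{\mu+1}$. Let $\rho$ have an atom of mass $1/2$ at $0$, and density $\frac1{4\sigma}e^{-|y-\mu|/\sigma}$ on the rest of the line.

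For $N\ge1$, Stirling's bound shows that the density of $\mathrm{Gamma}(N,1)$ is at most $N^{-1/2}\le\sqrt{2/(N+1)}$. For $N=0$ the divergence equals $\log2$. In both cases,
\[
\KL\big(\mathrm{Gamma}(N,1)\,\|\,\rho\big)\le\log4+\frac12\log\frac{2\sigma^2}{N+1}+\frac{\E\big[|\Gamma-\mu|\ \big|\ N\big]}{\sigma}.
\]
Now $\E\frac{\sigma^2}{N+1}\le2$ and $\E(\Gamma-\mu)^2=\Var N+\mu\le2\mu$. By Jensen's inequality the expected divergence is at most $\log8+\sqrt2<4$. Thus $I(X;W)\le8D$, and \eqref{eq:compress} finishes the proof. \qed

\section{Amplifying samples from Bayes nets}

\begin{theorem}\label{thm:main}
For every DAG $G$, every $D\ge D(G)$ and every $m\ge1$,
\begin{equation}\label{eq:possible}
k^*(\BN(G),m)\ge\left\lfloor\frac{m}{135\sqrt D}\,e^{-600D/m}\right\rfloor .
\end{equation}
Conversely, there are absolute constants $c,C>0$ with the following property. If $n\ge C$, $2\le d\le n^{1/4}$, $D=2^dn$ and $m\ge1$, then some DAG $G$ on $n$ nodes of in-degree at most $d$ satisfies
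\begin{equation}\label{eq:impossible}
k^*(\BN(G),m)\le C\,\frac{m}{\sqrt D}\,e^{-cD/m}.
\end{equation}
\end{theorem}

For large $D$, the right side of \eqref{eq:possible} is at least $1$ when $m\ge2400D/\log D$. The right side of \eqref{eq:impossible} is less than $1$ when $m\le cD/\log D$. This gives the threshold $\Theta(D/\log D)$.

\subsection{The amplifier}

Part (a) of the next lemma is the one-sample case of the shuffling argument of \cite{AGHSV24}. Part (b), which is in the spirit of \cite{Mam86}, is used only in Section~\ref{sec:unknown}.

\begin{lemma}\label{lem:insert}
Insert an independent draw from $Q$ at a uniformly random position in a list of $\ell$ i.i.d.\ draws from $P$, and let $\mu$ be the law of the result. Then:
\begin{enumerate}
\item[(a)] $\chi^2(\mu\|P^{\otimes(\ell+1)})=\chi^2(Q\|P)/(\ell+1)$;
\item[(b)] $\TV(\mu,P^{\otimes(\ell+1)})\le3h+\frac32\sqrt{h/(\ell+1)}$, where $h=H^2(Q,P)$.
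\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
\mu(y)-P^{\otimes(\ell+1)}(y)=\frac1{\ell+1}\sum_j(Q-P)(y_j)\prod_{i\ne j}P(y_i).
\]
If $Q\not\ll P$, both sides of (a) are infinite. Otherwise the likelihood ratio is an average of $\ell+1$ i.i.d.\ variables of mean $1$ and variance $\chi^2(Q\|P)$, which gives (a).

For (b), write $Q-P=f+g$, where $f$ is supported on $\{Q\le4P\}$ and $g\ge0$ on its complement. Pointwise, $f^2\le9P(\sqrt Q-\sqrt P)^2$ and $g\le3(\sqrt Q-\sqrt P)^2$. Also $\sum f=-\sum g$. In the display, $g$ contributes at most $3h$ in $\ell_1$ norm, and $f$ contributes at most $|\sum f|+\big(\frac1{\ell+1}\sum f^2/P\big)^{1/2}\le3h+3\sqrt{h/(\ell+1)}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:possible}]
The case $m=1$ is trivial, so let $\ell=\lfloor m/2\rfloor\ge m/3$. Compute $Q$ from $\ell$ of the samples by \eqref{eq:estimator}. Then insert $k$ independent draws from $Q$, one at a time, into the list of the other samples. Output the $\ell$ training samples followed by this list.

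Given the training samples, Lemma~\ref{lem:insert}(a) and the triangle inequality bound the error by $\frac k2\sqrt{\chi^2(Q\|P)/\ell}$. Let $\xi=\log(1+\chi^2(Q\|P))$ and $\tau=400D/\ell$. By Theorem~\ref{thm:learn}, $\Pr[\xi>\tau]\le1/20$. When $\xi\le\tau$ we have $\chi^2(Q\|P)\le e^\tau\xi$. So the total error is at most
\[
\frac1{20}+\frac k2\sqrt{\frac{e^\tau\,\E\xi}{\ell}}\le\frac1{20}+\frac{k\sqrt{5D}}{\ell}\,e^{200D/\ell}.
\]
This is at most $1/10$ for $k\le\ell e^{-200D/\ell}/(45\sqrt D)$.
\end{proof}

\subsection{A matching lower bound}\label{sec:lower}

\begin{definition}
A \emph{lookup family} consists of a fixed distribution on a finite set of \emph{seeds}, a finite set of \emph{cells}, and a set $\Lambda(s)$ of cells \emph{hit} by each seed $s$. For each table $T$ assigning a bit to every cell, the family contains the law of $(s,T|_{\Lambda(s)})$ for a random seed $s$.
\end{definition}

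\begin{lemma}\label{lem:test}
Let $V$ be a function on sets of cells that is nondecreasing under inclusion, and let $V_\ell$ be its value on the set of cells hit by $\ell$ random seeds. Suppose that $\Var V_m$ and $\Var V_{m+k}$ are at most $\sigma^2$, and that $\E V_{m+k}-\E V_m\ge8\sigma>0$. Then the lookup family has $k^*<k$ at sample size $m$.
\end{lemma}

\begin{proof}
Accept a list if it agrees with $T$ and the set of cells that it hits has $V\ge\E V_m+4\sigma$. By Chebyshev's inequality, $m+k$ real samples are accepted with probability at least $15/16$, and the amplifier's input reaches the threshold with probability at most $1/16$.

Draw $T$ uniformly. If the output reaches the threshold and the input does not, then the output hits a cell that the input missed. The bit reported for that cell is wrong with probability $1/2$. So for some $T$, the output is accepted with probability at most $1/16+1/2$, and the error is at least $3/8$.
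\end{proof}

We realize lookup families inside $\BN(G)$ by encoding $(s,T|_{\Lambda(s)})$ through an injective map that does not depend on $T$. An amplifier for $\BN(G)$ then yields one for the family, by encoding its input and decoding its output. Unused nodes are constant.

\begin{lemma}\label{lem:gadget}
Let $d\ge2$ and $M=2^r$, and suppose that a bit $z$ and an address $y\in\{0,1\}^r$ are available as nodes. One can add at most $1+6M/2^d$ nodes of in-degree at most $d$ with the following property. For every table $T$ on $\{0,1\}^r$, a suitable choice of their conditional distributions makes the new nodes a function of $(z,y,zT(y))$ that determines $zT(y)$. This function and the graph do not depend on $T$.
\end{lemma}

\begin{proof}
If $r\le d-1$, add one node equal to $zT(y)$. Otherwise let $h=r-d+1$, and let $y'$ be the last $d-1$ bits of $y$. For each nonempty string $w$ of length at most $h$, add a node $I_w$ indicating that $z=1$ and that $y$ begins with $w$. Its two parents are one bit of $y$ and the node for the previous prefix, or $z$ if $|w|=1$. For each $w$ of length $h$, add a node equal to $I_w\cdot T(w,y')$, which has $d$ parents. The OR of these last nodes is $zT(y)$. Fewer than $3\cdot2^h=6M/2^d$ nodes were added.
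\end{proof}

We will use the following computation several times. Suppose that there are $M$ cells, each hit by a seed with probability $p\le1/m$, and that $V$ counts cells. For $m\ge2$ and $k\le m$,
\begin{equation}\label{eq:gap}
\E V_{m+k}-\E V_m=M(1-p)^m\big(1-(1-p)^k\big)\ge Mkp/8 .
\end{equation}
If a seed hits at most one cell, the events that different cells are hit are negatively correlated, so $\Var V_\ell\le M/4$.

\begin{proof}[Proof of \eqref{eq:impossible} when $m>2^{-20}D$]
Let $M$ be the largest power of two that is at most $2^{-20}D$. For large $n$ we have $2^{10}\le M\le m$. The seed consists of $z\sim\mathrm{Bernoulli}(M/m)$ and a uniform address $y\in\{0,1\}^{\lg M}$. It hits cell $y$ if $z=1$, and no cell otherwise. By Lemma~\ref{lem:gadget}, this takes at most $2+\lg M+6M/2^d\le n$ nodes.

Apply Lemma~\ref{lem:test} and \eqref{eq:gap} with $p=1/m$, $\sigma=\sqrt M/2$ and $k=\lceil32m/\sqrt M\rceil\le m$. We get $k^*<32m/\sqrt M\lesssim m/\sqrt D$. This suffices, because $D/m$ is bounded.
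\end{proof}

\begin{proof}[Proof of \eqref{eq:impossible} when $m\le2^{-20}D$]
Let $M$ be the power of two with $2^{11}m\le M<2^{12}m$, and set
\[
t=\min\big(\lg M,\ \lfloor2^{-17}D/m\rfloor\big)\ge8,\qquad q=2^t .
\]

\noindent\emph{The family.} A seed is a uniform triple $s=(u,a,b)\in\{0,1\}^{\lg M-t}\times\mathbb F_q\times\mathbb F_q$. There are $Mq$ seeds, and those with a common $u$ form a \emph{plane} of $q^2$ seeds. Fix distinct $\alpha_0,\dots,\alpha_t\in\mathbb F_q$. The seed $s$ hits the $t+1$ cells $(j,u,a+\alpha_jb)$. We identify a cell with the set of $q$ seeds that hit it, and call this set a \emph{line}. Each line has probability $1/M$, and two lines through a seed have no other seed in common.

Each bit of $a+\alpha_jb$ is a parity of at most $t+1$ seed bits, so at most $t$ gates of in-degree two compute it. Use Lemma~\ref{lem:gadget} once for each $j$, with $z\equiv1$ and address $(u,a+\alpha_jb)$. The number of nodes is at most
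\[
1+2\lg M+(t+1)(t^2+1)+6(t+1)M/2^d .
\]
The last term is at most $12t\cdot2^{12}m/2^d\le3n/8$. The others total $O(n^{3/4})$, because $t\le\lg M\le d+\lg n$. So $n$ nodes suffice.

\medskip
\noindent\emph{The statistic.} Call a seed \emph{closed} if all its lines have been hit, and let $V$ count the closed seeds. Let $S$ be a list of fewer than $2m$ random seeds. Let $\Delta$ be the increase in $V$ when an independent seed $s$ is added to $S$. Only seeds in the plane of $s$ can become closed, so $0\le\Delta\le q^2$. If $s\in S$ then $\Delta=0$, and this has probability at most $2m/(Mq)\le2^{-10}/q$.

Let $\mathcal E$ be the event that some seed $s'$ in the plane of $s$ has at least $t$ of its lines hit by members of $S$ different from $s'$. With $s'$ removed, these lines are disjoint, so they must be hit by $t$ different entries of $S$. A union bound gives
\[
\Pr[\mathcal E]\le q^2(t+1)(2m/M)^t\le q^3\cdot2^{-10t}=q^{-7}.
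\]
Suppose that $s\notin S$ and that $\mathcal E$ fails. Then $s$ was not closed before, and it is closed now. Any other newly closed seed $s'$ would lie outside $S$, and $s$ would lie on at most one of its lines. Its other $t$ lines would then witness $\mathcal E$. Hence $\Delta=1$. It follows that $\E\Delta\ge1/2$ and
\[
\E(\Delta-1)^2\le\frac{2^{-10}}q+q^4\cdot q^{-7}\le\frac{2^{-9}}q .
\]

Apply Efron--Stein, taking $f_j$ to be one plus the value of $V$ without the $j$th seed. For $\ell\le2m$ this gives $\Var V_\ell\le m/(256q)$. For $k\le m$ we also have $\E V_{m+k}-\E V_m\ge k/2$. Lemma~\ref{lem:test}, with $\sigma=\frac1{16}\sqrt{m/q}$ and $k=\lceil\sqrt{m/q}\,\rceil$, yields
\[
k^*<\sqrt{m/q}.
\]
If $t=\lg M$, then $q>m$ and $k^*=0$. Otherwise $t>2^{-17}D/m-1$, and
\[
k^*<\frac m{\sqrt D}\cdot\sqrt{\frac{2D}m}\cdot2^{-2^{-18}D/m}\lesssim\frac m{\sqrt D}\cdot2^{-2^{-19}D/m}.\qedhere
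\]
\end{proof}

Deterministic nodes are not essential here. Distributions of full support are dense in $\BN(G)$, and the error of a fixed amplifier is continuous in $P$, so the bound holds for them too. They lie in an exponential family of dimension at most $2D$. Hence the square-root threshold for product families in \cite{AGHSV24} does not extend to all exponential families.

\subsection{Bayes nets of in-degree one}\label{sec:forest}

\begin{theorem}\label{thm:forest}
If $G$ has $n$ nodes and in-degree at most $1$, then $\err(\BN(G),m,k)\lesssim k\sqrt n/m$ for all $m$ and $k$. For $n\ge2^{11}$, some such $G$ has $k^*(\BN(G),m)\lesssim m/\sqrt n$ for all $m\ge2$.
\end{theorem}

\begin{proof}
For the second claim, which is analogous to the product bound of \cite{AGHSV24}, take $M=\lfloor n/2\rfloor$ independent bits $z_j\sim\mathrm{Bernoulli}(1/m)$, each with one child equal to $z_jT(j)$. Cells are hit independently, so $\Var V_\ell\le M/4$. Lemma~\ref{lem:test} and \eqref{eq:gap} give $k^*<32m/\sqrt M$.

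For the first claim, it suffices to add one sample to two batches of $m\ge\sqrt n$ samples each, with error $O(\sqrt n/m)$. Add a constant root so that $G$ is a tree. The first batch is output unchanged. It defines the weights $L$ of \eqref{eq:estimator}, the empirical marginals $\hat p_v$, and the empirical Bayes net $\hat P$ with conditionals $N_{\kappa,b}/N_\kappa$. Since $G$ is a tree, $\hat P$ has marginals $\hat p_v$. If $w$ is the parent of $i$, then $N_{(i,a)}=m\hat p_w(a)$. Each factor of $L$ is at least $e^{-1/N_\kappa}$ times the corresponding factor of $\hat P$.

Suppose first that $m\ge n$. We have $\E_{x\sim\hat P}\sum_i1/N_{\kappa_i(x)}\le2n/m$, so $Z\ge e^{-2n/m}$ always, by Jensen's inequality. Lemma~\ref{lem:second} gives $\E\chi^2(Q\|P)\le e^{4n/m}-1\lesssim n/m$, and Lemma~\ref{lem:insert}(a) finishes this case. From now on $m<n$.

\medskip
\noindent\emph{Step 1: cutting the tree.} We use a standard decomposition. Going up from the leaves, mark a node when at least $m$ nodes of its subtree are unclaimed, and let it claim them. Then mark the root and all lowest common ancestors of marked nodes. There are $O(n/m)$ marked nodes. Each connected component of unmarked nodes has fewer than $m$ nodes, and at most one marked node has its parent in it.

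Each marked node other than the root forms a \emph{block}, together with the component of its parent if the parent is unmarked. Group the remaining components that hang from a common marked node into blocks of size at most $2m$, all but one of size at least $m$. This partitions the non-root nodes into $O(n/m)$ blocks of size at most $2m$. Each block $B$ has a marked \emph{top} $u\notin B$ such that all parents of nodes of $B$ lie in $B\cup\{u\}$. It contains at most one marked node $v$, its \emph{bottom}. Order the blocks by the depth of their tops. Write $L_B(\omega\mid a)$ and $P_B(\omega\mid a)$ for the products in Lemma~\ref{lem:second} at $x_u=a$, $x_B=\omega$.

\medskip
\noindent\emph{Step 2: a block loses little mass.} Call $a$ \emph{heavy} at $w$ if $\hat p_w(a)\ge1/4$. Let $Z_B(b\mid a)=\sum_{\omega:\,\omega_v=b}L_B(\omega\mid a)$. We claim that if $a$ is heavy at $u$ and $b$ is heavy at $v$, then
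\begin{equation}\label{eq:blockmass}
Z_B(b\mid a)\ge e^{-256}\,\hat P(x_v=b\mid x_u=a).
\end{equation}
Let $A$ be the event $\{x_u=a,\ x_v=b\}$, and assume $\hat P(A)>0$. We first show that $\hat P(x_w=y\mid A)\le64\,\hat p_w(y)$ for all $w\in B\cup\{u\}$ and $y\in\{0,1\}$.

Suppose that $w$ is on the path from $u$ to $v$. The bound is trivial if $\hat p_w(y)\ge1/8$. Otherwise it follows from
\[
\hat P(A)\ge\hat P(x_u=a,\ x_w=1-y)\,\hat P(x_v=b\mid x_w=1-y)\ge\tfrac18\cdot\tfrac18 .
\]
A node off the path is independent of $A$ given its nearest ancestor on the path, so it inherits the bound. Therefore
\[
\E_{\hat P}\Big[\sum_{i\in B}1/N_{\kappa_i(x)}\ \Big|\ A\Big]\le128|B|/m\le256,
\]
and Jensen's inequality gives \eqref{eq:blockmass}. For a block with no bottom, the event $A=\{x_u=a\}$ has probability at least $1/4$, and the same computation gives $\sum_\omega L_B(\omega\mid a)\ge e^{-16}$.

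\medskip
\noindent\emph{Step 3: a synthetic sample that is heavy at every marked node.} Let $\varphi(p)$ equal $0$ for $p\le1/4$, $\sin^2(\pi(p-1/4))$ for $1/4\le p\le3/4$, and $1$ for $p\ge3/4$. Then $\varphi$ is nondecreasing, $\varphi(p)+\varphi(1-p)=1$, and $\sqrt\varphi$ is $\pi$-Lipschitz. So $\varphi_w(a)=\varphi(\hat p_w(a))$ is a distribution on the heavy values at $w$.

For a block with a bottom, let $F(a,b)=\hat P(x_u=a,x_v=b)$. We claim that some coupling $F'$ of $\varphi_u$ and $\varphi_v$ satisfies
\begin{equation}\label{eq:flow}
F'(a,b)\le16\sqrt{\varphi_u(a)}\,F(a,b).
\end{equation}
Rename the values at $v$, if necessary, so that $F$ has nonnegative covariance. Then rename the values at both nodes, if necessary, so that $\hat p_u(1)\ge\hat p_v(1)$. Set
\[
F'(0,0)=\varphi_u(0),\quad F'(1,1)=\varphi_v(1),\quad F'(1,0)=\varphi_u(1)-\varphi_v(1),\quad F'(0,1)=0 .
\]
If $F'(a,a)>0$, then $a$ is heavy at both nodes, so $F(a,a)\ge1/16$, while $F'(a,a)\le\varphi_u(a)$. For the remaining entry,
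\[
F'(1,0)\le2\sqrt{\varphi_u(1)}\cdot\pi\big(\hat p_u(1)-\hat p_v(1)\big)\le2\pi\sqrt{\varphi_u(1)}\,F(1,0).
\]
This proves \eqref{eq:flow}.

Generate a synthetic sample block by block. Given its value $a$ at the top of $B$, draw its restriction to $B$ from
\[
Q_B(\omega\mid a)=\frac{F'(a,\omega_v)}{\varphi_u(a)}\cdot\frac{L_B(\omega\mid a)}{Z_B(\omega_v\mid a)} .
\]
If $B$ has no bottom, let $Q_B(\cdot\mid a)$ be $L_B(\cdot\mid a)$ normalized. By induction, the value at each marked node $w$ has law $\varphi_w$. By Step 2 and \eqref{eq:flow}, $Q_B(\omega\mid a)\lesssim L_B(\omega\mid a)/\sqrt{\varphi_u(a)}$. Lemma~\ref{lem:second} now shows that
\[
K_B:=\sum_{a:\,\varphi_u(a)>0}\varphi_u(a)\,\chi^2\big(Q_B(\cdot\mid a)\,\|\,P_B(\cdot\mid a)\big)
\qquad\text{satisfies}\qquad\E K_B\lesssim1 .
\]

\noindent\emph{Step 4: shuffling each block.} Form an array whose $m+1$ rows are the second batch and the synthetic sample. We fill in an output array block by block, starting from the constant root. When block $B$ is reached, column $u$ of the output is a permutation of column $u$ of the original array. For each $a$, take the restrictions to $B$ of the original rows with $x_u=a$. Deal them in uniformly random order to the output rows with $x_u=a$.

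Fix a first batch in which every $\hat p_w$ is within $1/8$ of the true marginal. By Hoeffding's inequality this excludes probability at most $2ne^{-m/32}\lesssim1/m$, since $n\le m^2$. Condition on the original array and the dealings in all blocks before $B$. These determine the output so far. Let $a$ be the synthetic value at $u$, and let $\ell$ be the number of real rows that share it.

The restrictions of the rows to $B$ are now independent, with law $P_B(\cdot\mid x_u)$ for real rows and $Q_B(\cdot\mid a)$ for the synthetic row. By Lemma~\ref{lem:insert}(a), the KL divergence of the output block from its conditional law under $P^{\otimes(m+1)}$ is at most $\chi^2(Q_B(\cdot\mid a)\|P_B(\cdot\mid a))/(\ell+1)$. Given $a$, we have $\ell\sim\Bin(m,P(x_u=a))$. Since $a$ is heavy, $P(x_u=a)\ge1/8$, and so $\E\frac1{\ell+1}\le8/m$.

By convexity and the chain rule, the output array has KL divergence at most $\frac8m\sum_BK_B$ from $P^{\otimes(m+1)}$. Over the first batch, this quantity has expectation $O(n/m^2)$. Pinsker's and Jensen's inequalities give error $O(\sqrt n/m)$.
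\end{proof}

\subsection{Extension to unknown graphs}\label{sec:unknown}

\begin{theorem}\label{thm:unknown}
There are absolute constants $c,C>0$ such that for $d\ge2$ and $m\ge n\ge C$,
\[
\left\lfloor\frac{cm}{2^dn+dn\log n}\right\rfloor\le k^*(\BN_{n,d},m)\le\frac{Cm}n .
\]
\end{theorem}

\begin{proof}
\emph{The amplifier.} We use the following selection theorem of Birg\'e \cite{Bir06}. Given distributions $Q_1,\dots,Q_K$ and $\ell$ i.i.d.\ samples from any $P$, one can choose $\hat Q$ among them with
\[
\E H^2(\hat Q,P)\lesssim\min_jH^2(Q_j,P)+\frac{\log(2K)}\ell .
\]
Split the samples into three nearly equal batches. From the first, compute \eqref{eq:estimator} for each of the at most $n^{dn}$ graphs. With the second, select $\hat Q$. Theorem~\ref{thm:learn}, applied to the true graph, gives $\E H^2(\hat Q,P)\lesssim D'/m$, where $D'=2^dn+dn\log n$. By Lemma~\ref{lem:insert}(b), inserting $k$ draws from $\hat Q$ into the third batch has error $O(kD'/m)$.

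\medskip
\noindent\emph{The hard family.} Let $\nu$ be the largest power of two that is at most $n/10$. Let $q_0$ be the power of two with $m\le q_0^2<4m$. Put $q=\min(q_0,\nu)$ and $r=\nu/q$. A seed consists of a bit $z\sim\mathrm{Bernoulli}(\min(1,q^2/m))$ and uniform values $A_1,\dots,A_r,A'_1,\dots,A'_r\in[q]$, all independent. There are $\nu^2$ cells $(j,a,j',a')$. The seed hits such a cell if $z=1$, $A_j=a$ and $A'_{j'}=a'$, which has probability $p\in(\frac1{4m},\frac1m]$. A seed hits at most $r^2$ cells.

The unknown parameter is a list of cells $g_1,\dots,g_\nu$. A sample consists of the seed and the bits $Y_1,\dots,Y_\nu$, where $Y_i$ indicates that the seed hits $g_i$. As in Lemma~\ref{lem:gadget}, at most $1+6\nu$ nodes hold the seed and the indicators of all events $\{z=1,A_j=a\}$ and $\{z=1,A'_{j'}=a'\}$. Each $Y_i$ is the AND of two of these indicators. So the family is realized in $\BN_{n,2}$.

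\medskip
\noindent\emph{Concentration.} Let $V_\ell$ be the number of cells hit by $\ell\le2m$ seeds. We claim that $\Var V_\ell\le9\nu^2$. Split $V_\ell$ into $r^2$ terms according to $(j,j')$. Each has variance at most $q^2/4$, which settles the case $r=1$.

If $r>1$, then $z\equiv1$, $q^2\ge m$ and $r\le q$. Terms that involve four different variables are independent. Two terms that share one variable, say $A_j$, are conditionally i.i.d.\ given its $\ell$ values. Their covariance is thus the variance of
\[
f=\sum_{a\in[q]}q\big(1-(1-1/q)^{n_a}\big),
\]
where $n_a$ counts the seeds with $A_j=a$. Adding the last seed increases $f$ by $(1-1/q)^N$, where $N\sim\Bin(\ell-1,1/q)$. This is a $(1/q)$-Lipschitz function of $N$, so its variance is at most $\ell/q^3$. Efron--Stein gives $\Var f\le\ell^2/q^3\le4q$. There are at most $2r^3$ ordered pairs of such terms, so $\Var V_\ell\le\nu^2/4+8r^3q\le9\nu^2$.

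\medskip
\noindent\emph{The test.} Take $k=\lceil800m/\nu\rceil\le m$. By \eqref{eq:gap}, $\E V_{m+k}-\E V_m\ge25\nu$. Accept a list if all its bits $Y_i$ are correct and it hits at least $\E V_m+13\nu$ cells. By Chebyshev's inequality, $m+k$ real samples pass with probability at least $15/16$.

Draw the $g_i$ independently and uniformly. With probability at least $15/16$, the input hits at most $\E V_m+12\nu$ cells. Fix such input seeds. For large $n$, the number $U$ of cells that they miss satisfies $U\ge\nu^2/4-12\nu\ge\nu+r^2$. Call $i$ \emph{silent} if $g_i$ is missed. Given the whole input and the amplifier's coins, the silent $g_i$ are independent and uniform on the missed cells.

An accepted output hits at least $\nu$ missed cells. Fix an output that does so, and let $i$ be silent. If the output has $Y_i=0$ throughout, then $g_i$ must avoid those cells. Otherwise $g_i$ must be among the at most $r^2$ cells hit by a row with $Y_i=1$. Either event has probability at most $1-\nu/U$. The number $J$ of silent indices has law $\Bin(\nu,U/\nu^2)$, and
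\[
\E(1-\nu/U)^J=(1-1/\nu)^\nu\le1/e .
\]
So for some $g_1,\dots,g_\nu$ the output passes with probability at most $1/16+1/e<1/2$. Hence $k^*<800m/\nu\lesssim m/n$.
\end{proof}

\section{Conclusion and future directions}

For Bayes nets on a known sparse graph, we determined the worst-case amount of sample amplification at every sample size, up to constants in the prefactor and in the exponent. The first extra sample costs $\Theta(\sqrt n)$ samples at in-degree one, and $\Theta(D/\log D)$ samples for $2\le d\le n^{1/4}$. The main tool was a near-proper learner with the optimal rate in reverse $\chi^2$ divergence.

Two questions remain. First, Theorem~\ref{thm:unknown} is not tight: it leaves a factor $\log n$ for constant $d$, and a larger gap when $2^d\gg\log n$. Second, our lower bound concerns the worst graph. It would be interesting to identify the property of an individual DAG that determines when amplification begins, and in particular to decide whether graphs of bounded treewidth behave like forests.

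\end{document}
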